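\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
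\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\dd}{\,\mathrm d}

\title{When forward evolution achieves the Heisenberg limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much forward time evolution it takes to learn about the spectrum of a Hamiltonian $H$ of large dimension $d$. For any two distributions of eigenvalues, we find the total evolution time needed to tell them apart. For any continuous function $f$, we find the optimal trade-off between time and error in estimating $\Tr f(H)/d$. Both characterizations are tight up to universal constants, and both hold for continuous and for discrete queries.

We give three applications. First, the Heisenberg limit $O(1/\eps)$ is attainable exactly when $f$ is a difference of two operator monotone functions. Second, for analytic $f$ the optimal exponent of $1/\eps$ is $2/(2-\alpha)$, where $\pi\alpha$ is the largest angle under which the spectral interval is seen from a singularity of $f$. Every exponent in $[1,2)$ occurs. Third, if the eigenvalues of a unitary are confined to a fraction $\omega$ of the circle, then estimating one of its amplitudes without inverses takes $\Theta(\eps^{-2/(2-\omega)})$ queries. Thus any spectral gap beats the $1/\eps^2$ bound of Tang and Wright.
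\end{abstract}

\tableofcontents

\section{Introduction}
Much of the appeal of learning a quantum system from its dynamics lies in the \emph{Heisenberg limit}: precision $\eps$ from total evolution time $O(1/\eps)$, where repeated sampling would take $1/\eps^2$. This rate is available for Hamiltonians with local structure~\cite{HTFS}. Amplitude estimation~\cite{BHMT} makes it available much more widely, but only if the evolution can be run backwards, which is rarely possible in an experiment.

Recent work shows that the restriction matters. Tang and Wright~\cite{TW} proved that amplitude estimation in large dimension needs $\Omega(1/\eps^2)$ forward queries. Escudero Guti\'errez, Lee and Zur~\cite{ELZ}, and independently Allen, Caro, Chen, Gur and Lowe~\cite{ACCGL}, proved the same bound in continuous time for Hamiltonian certification and locality testing. Kale and Kallaugher~\cite{KK} extended it to further testing problems. Each of these bounds is built around a particular hard instance, on which sampling is already optimal. They leave open the general question:
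\begin{quote}
\centering\emph{Which quantities can be estimated at the Heisenberg limit without time reversal,\\ and what is the optimal rate for the others?}
\end{quote}
We answer it for all spectral averages, that is, for $\Tr f(H)/d$ and for $\bra\psi f(H)\ket\psi$ with $\psi$ a known state. These include energies, Schatten moments, partition functions, Green's functions and return amplitudes. The answer is not a dichotomy between $1/\eps$ and $1/\eps^2$. All intermediate rates occur, and they are governed by the analytic continuation of $f$.

\subsection{Our results}
Let $T(f,E,\eps)$ be the least total evolution time that suffices, in every dimension, to estimate $\bra\psi f(H)\ket\psi$ to error $\eps$ when the spectrum of $H$ lies in $E$. Algorithms may use controlled forward evolution and arbitrary known operations. All our statements hold equally for $\Tr f(H)/d$.

\subsubsection{Operator monotone functions characterize the Heisenberg limit}
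Recall that $g$ is \emph{operator monotone} on an interval if $A\preceq B$ implies $g(A)\preceq g(B)$ for all Hermitian matrices with spectra in that interval. Our first result, proved as Corollary~\ref{cor:loewner}, is the following.

\begin{result}\label{res:loewner}
Let $f:(-1,1)\to\R$ be continuous. Then $T(f,[-a,a],\eps)=O(1/\eps)$ for every $0<a<1$ if and only if $f$ is a difference of two operator monotone functions on $(-1,1)$.
\end{result}

For example, $\log(1+h)$, $\sqrt{1-h}$ and $1/(2-h)$ attain the Heisenberg limit, while $h^2$ and $e^h$ do not.

\subsubsection{Singularities determine the precision exponent}
Let $\gamma(f)$ be the infimum of those $\gamma$ with $T(f,[-1,1],\eps)=O(\eps^{-\gamma})$. For $z\in\C\setminus\{\pm1\}$, let $\pi\omega(z)\in[0,\pi]$ be the angle under which $[-1,1]$ is seen from $z$. The set $\Omega_\alpha:=\{z:\omega(z)>\alpha\}$ is a lens bounded by two circular arcs through $\pm1$. Let $\alpha(f)$ be the infimum of those $\alpha\in(0,1)$ for which $f$ extends holomorphically to $\Omega_\alpha$, and let $\alpha(f)=1$ if there are none. Our second result is Corollary~\ref{cor:exponent}.

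\begin{result}\label{res:exponent}
Every nonconstant real analytic function $f$ on $[-1,1]$ has $\gamma(f)=2/(2-\alpha(f))$. A continuous function that is not analytic on $(-1,1)$ has $\gamma(f)\geq2$.
\end{result}

Hence entire functions, such as $e^{-\beta h}$, miss the Heisenberg limit by at most a factor $\eps^{-o(1)}$. The Fermi--Dirac function $1/(1+e^{\beta h})$ has poles at $\pm i\pi/\beta$, so its exponent is $\pi/(\pi-\arctan(\beta/\pi))$. This takes every value in $(1,2)$ as the temperature varies. With time reversal, the exponent is $1$ for all these functions.

\subsubsection{Any spectral gap speeds up amplitude estimation without inverses}
Our third result, Corollary~\ref{cor:amplitude}, concerns discrete queries to a unitary $U$.

\begin{result}\label{res:amplitude}
Suppose that the eigenvalues of $U$ lie in a known finite union of arcs covering a fraction $0<\omega<1$ of the unit circle. Estimating $\bra{\psi'}U\ket\psi$, or $\Tr U/d$, to error $\eps$ takes $\Theta(\eps^{-2/(2-\omega)})$ controlled forward queries.
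\end{result}

For a half circle the answer is $\Theta(\eps^{-4/3})$. The lower bound of~\cite{TW} is the case $\omega=1$. The earlier inverse-free algorithms that beat sampling on this problem pay a power of the dimension; see~\cite{Chen}. It matters that we estimate a single matrix element: for $\norm{\Pi U\psi}$, with $\Pi$ a projector of large rank, the $\Omega(1/\eps^2)$ bound of~\cite{ELZ} holds even with a gap.

The same argument applies to Hamiltonian learning. If $\norm H\leq1$ and evolution comes only in steps of length $\tau<\pi$, then the optimal exponent for learning one Pauli coefficient of $H$ is $2\pi/(2\pi-\tau)$. So short-time control is necessary for the Heisenberg limit on unstructured Hamiltonians, although it is not for sparse ones~\cite{SLO}.

\subsubsection{Our main technical result}
The three results come from one characterization. A \emph{drive} $u$ is a finite list of complex amplitudes $u_t$ indexed by times $t\geq0$. For a measure $\mu$ on $\R$, put $\widehat\mu(t)=\int e^{-ith}\dd\mu(h)$ and
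\begin{equation}\label{eq:forms}
\begin{gathered}
\norm u_\mu^2:=\sum_{s,t}\ip{u_s}{u_t}\,\widehat\mu(t-s),\qquad
D_\mu(u):=\sum_{s,t}\min(s,t)\ip{u_s}{u_t}\,\widehat\mu(t-s),\\
B_\mu(u,v):=\sum_{s<t}\ip{u_s}{v_t}\,\widehat\mu(t-s).
\end{gathered}
\end{equation}
Let $\mu,\nu$ be probability measures and $\sigma=(\mu+\nu)/2$. For $K>0$, the \emph{response ratio} $R_K(\mu,\nu)$ is the least $R\in[0,\infty]$ such that all drives satisfy
\begin{equation}\label{eq:ratio}
|B_\nu(u,v)-B_\mu(u,v)|\leq R\,\Bigl(\norm u_\sigma^2+\frac{D_\sigma(u)}K\Bigr)^{1/2}\Bigl(\frac{D_\sigma(v)}K\Bigr)^{1/2}.
\end{equation}

\begin{result}\label{res:main}
For any compactly supported $\mu$ and $\nu$, distinguishing a Hamiltonian with independent eigenvalues drawn from $\mu$ from one with eigenvalues drawn from $\nu$ takes forward evolution time
\[
\Theta\bigl(\inf\{K:R_K(\mu,\nu)\geq1\}\bigr).
\]
Moreover, up to constant factors in time and error, the optimal error for estimating $\Tr f(H)/d$ in time $K$ is the supremum of $|\int f\dd\nu-\int f\dd\mu|$ over pairs supported on $E$ with $R_K(\mu,\nu)\leq1$. All constants are universal.
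\end{result}

The formal statements are Theorems~\ref{thm:pair} and~\ref{thm:estimation}. The main technical results of~\cite{ELZ,ACCGL} treat particular pairs in which $\mu$ is the point mass at $0$, and that of~\cite{TW} treats a pair in which $\mu$ is uniform on the circle. The unidirectional adversary bound of Belovs and Yolcu~\cite{BY} captures forward query complexity in general, but as an optimization over matrices indexed by all inputs. Inequality~\eqref{eq:ratio} involves only functions of one variable, which is why we can evaluate it.

\subsection{Technical overview}
\paragraph{The lower bound.}
As in~\cite{TW,ELZ}, we purify each random eigenvalue into its own register. The progress function of~\cite{ELZ} compares the purified state with the single state produced by $H=0$. When both hypotheses are random there is no such reference state. We instead move along the segment from $\mu$ to $\nu$ and differentiate the acceptance probability.

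The derivative is generated by a sum $\sum_xa_x$ with one operator per register. There is freedom in choosing $a_x$, and we take the strictly triangular operator given by $B_\nu-B_\mu$. With this choice, unitarity of the algorithm makes the contributions of different registers \emph{exactly orthogonal}. The squared norm of each contribution is bounded through $D$, and the values of $D$ add up to at most the total evolution time. This use of the kernel $\min(s,t)$ to account for time is due to Allen et al.~\cite{ACCGL}, and it plays the role of the correction term in~\cite{ELZ}. For integer times, $D$ is the weighted Dirichlet integral studied by Richter and Sundberg~\cite{RS}.

\paragraph{The upper bound.}
We apply $H$ to every particle of a bosonic field, and displace the mode $\psi$ according to a drive. The drive $v$ pumps the field, while the drive $u$ couples it to a pointer. The pointer is shifted by the linear response $\Im B_\mu(u,v)$. Its noise is governed by $\norm u_\mu$, the size of the record that $u$ leaves in the field, and the expected evolution time is $D_\mu(u)+D_\mu(v)$. The underlying phase is familiar from forced oscillators and trapped-ion gates~\cite{FV,SM}. A construction of~\cite{BY} turns expected cost into worst-case cost. The protocol thus realizes every term of~\eqref{eq:ratio}. We pass from pairs to estimation by convex duality, in the spirit of the modulus of continuity of Donoho and Liu~\cite{DL}.

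This also explains why a gap helps. If the spectrum misses part of the circle, then by Szeg\H o's theorem~\cite{Simon} a drive can have $u_0=1$ and yet be tiny on the spectrum. Such a drive reads out the field while leaving almost no record.

\subsection{Future directions}
Our bounds concern the limit of large dimension, and we count only evolution time. What is the complete dependence on $d$, and how many gates do the optimal protocols need? It would also be interesting to go beyond spectral averages. Is there an analogue of the response ratio for correlation functions in which $H$ alternates with known operators?

\section{Preliminaries}
\subsection{Notation}
Inner products are linear in the second argument. For a compactly supported signed measure $\delta$, its Stieltjes transform is $G_\delta(z):=\int(z-h)^{-1}\dd\delta(h)$.

For kernels we write $k\preceq k'$ if $k'-k$ is positive semidefinite. The kernel $\widehat\mu(t-s)$ is positive semidefinite when $\mu\geq0$, and so is $F(\min(s,t))$ when $F$ is nonnegative and nondecreasing. By the Schur product theorem, the order $\preceq$ is preserved under pointwise multiplication by a positive semidefinite kernel.

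\subsection{Problems and access model}
We treat continuous time, $\Gamma=\R$, and discrete time, $\Gamma=\Z$, together. A \emph{protocol} starts from a fixed state and alternates $H$-independent unitaries with finitely many controlled queries
\[
\ket0\!\bra0\otimes I+\ket1\!\bra1\otimes e^{-it_jH},\qquad t_j\in\Gamma\cap[0,\infty).
\]
It ends with a measurement, and its total evolution time is $\sum_jt_j$. Adaptive experiments can be put in this form with arbitrarily small error and no extra time~\cite[Section~2.3.1]{ELZ}. Control is also part of the continuous-time model of~\cite{ELZ}, and for traceless $H$ and $\Gamma=\R$ it can be simulated from uncontrolled evolution~\cite{OKTM}. We allow any separable workspace. This adds no power, since the states of a protocol are polynomials in the entries of its queries and therefore span a finite-dimensional space.

\begin{definition}[Distinguishing]
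The \emph{$\mu$-ensemble} in dimension $d$ is $H=\sum_{x=1}^dh_x\ket x\!\bra x$ with the $h_x$ drawn independently from $\mu$. Let $T(\mu,\nu)$ be the infimum of the total evolution time over all $d$ and all protocols that identify each of the $\mu$- and $\nu$-ensembles with probability at least $2/3$.
\end{definition}

\begin{definition}[Estimation]
Let $E\subset\R$ be compact and let $f:E\to\R$ be continuous. Let $T(f,E,\eps)$ be the infimum of those $T$ with the following property. For every $d$ and every unit vector $\psi\in\C^d$, some protocol of time at most $T$ estimates $\bra\psi f(H)\ket\psi$ to error $\eps$, with probability at least $2/3$, for every $H$ with spectrum in $E$.
\end{definition}

The \emph{spectral measure} of $(H,\psi)$ is the probability measure $\mu$ with $\widehat\mu(t)=\bra\psi e^{-itH}\ket\psi$. Our upper bounds apply to $\Tr f(H)/d$ by taking $H\otimes I$ and a maximally entangled state. Our lower bounds apply to it because they use diagonal $H$ and the uniform superposition $\psi$.

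\subsection{Drives}
A drive is a finitely supported map $u:\Gamma\cap[0,\infty)\to\C^k$. The forms~\eqref{eq:forms} make sense for every $k$, and they are linear in the measure. Drives are scalar ($k=1$) unless stated otherwise, in particular in~\eqref{eq:ratio}. A subscript $h\in\R$ refers to the point mass at $h$. Write $u(h):=\sum_tu_te^{-ith}$, and let $u^{>s}$ be the restriction of $u$ to times $t>s$. Then
\begin{equation}\label{eq:tails}
\norm u_\mu^2=\int\norm{u(h)}^2\dd\mu(h),\qquad D_\mu(u)=\int_0^\infty\norm{u^{>s}}_\mu^2\dd s.
\end{equation}
Directly from~\eqref{eq:ratio},
\begin{equation}\label{eq:scaling}
R_{\lambda K}(\mu,\nu)\geq\sqrt\lambda\,R_K(\mu,\nu)\qquad\text{for }\lambda\geq1.
\end{equation}

\section{A small response makes two ensembles hard to distinguish}
Fix $d$ and a protocol of total evolution time $T$ that accepts with a measurement operator $0\preceq\Pi\preceq I$. Let $\Phi(h)$ be its final state on $H=\sum_xh_x\ket x\!\bra x$. This is defined for every $h\in\R^d$. Let $p(\mu)$ be its acceptance probability on the $\mu$-ensemble.

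\subsection{Expanding the final state}
Let $X\subset\Gamma\cap[0,T]$ be the finite set of subset sums of the query durations. Each query multiplies each standard basis state by $1$ or by some $e^{-it_jh_x}$. Hence
\[
\Phi(h)=\sum_{\mathbf t\in X^d}e^{-i\mathbf t\cdot h}\,\Phi_{\mathbf t}
\]
for vectors $\Phi_{\mathbf t}$ that do not depend on $h$.

\begin{lemma}\label{lem:identities}
For every function $k:\R^d\to\C$ and every probability measure $\sigma$,
\begin{gather}
\sum_{\mathbf s,\mathbf t}\ip{\Phi_{\mathbf s}}{\Phi_{\mathbf t}}\,k(\mathbf t-\mathbf s)=k(0),\label{eq:unitarity}\\
\sum_x\sum_{\mathbf s,\mathbf t}\ip{\Phi_{\mathbf s}}{\Phi_{\mathbf t}}\min(s_x,t_x)\prod_y\widehat\sigma(t_y-s_y)\leq T.\label{eq:budget}
\end{gather}
\end{lemma}
\begin{proof}
We have $\norm{\Phi(h)}^2=1$ for all $h$, and exponentials with distinct frequencies are linearly independent. So $\sum_{\mathbf t-\mathbf s=\mathbf r}\ip{\Phi_{\mathbf s}}{\Phi_{\mathbf t}}$ equals $1$ for $\mathbf r=0$ and vanishes otherwise. This gives~\eqref{eq:unitarity}.

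For~\eqref{eq:budget}, write $\min(s,t)=(s+t)/2-|t-s|/2$. The second term contributes nothing, by~\eqref{eq:unitarity}. The first contributes $\Re\E\ip{\Phi(h)}{\dot\Phi(h)}$, where $h\sim\sigma^{\otimes d}$ and
\[
\dot\Phi(h):=\sum_{\mathbf t}\Bigl(\sum_xt_x\Bigr)e^{-i\mathbf t\cdot h}\Phi_{\mathbf t}=i\,\frac{\mathrm d}{\mathrm d\lambda}\Phi(h_1+\lambda,\dots,h_d+\lambda)\Big|_{\lambda=0}.
\]
The derivative of the $j$th query with respect to $\lambda$ has norm $t_j$. The product rule gives $\norm{\dot\Phi(h)}\leq T$.
\end{proof}

\subsection{The acceptance probability changes slowly}
\begin{lemma}\label{lem:core}
Let $\mu,\nu$ be probability measures with densities, and put $\delta=\nu-\mu$ and $\sigma=(\mu+\nu)/2$. Suppose that
\begin{equation}\label{eq:hyp}
|B_\delta(u,v)|\leq\kappa\norm u_\sigma D_\sigma(v)^{1/2}
\end{equation}
for all drives supported in $[0,T]$. Then $|p(\nu)-p(\mu)|\leq6\kappa\sqrt T$.
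\end{lemma}
\begin{proof}
We may assume $\kappa\sqrt T\leq1/4$. For $0<\theta<1$ put $\sigma_\theta=(1-\theta)\mu+\theta\nu=\sigma+(\theta-\frac12)\delta$.

We first transfer~\eqref{eq:hyp} to $\sigma_\theta$. Since $\widehat\delta(0)=0$, we have $D_\delta(v)=\int_0^T2\Re B_\delta(v^{>s},v^{>s})\dd s$. By~\eqref{eq:tails}, $D_\sigma(v^{>s})\leq T\norm{v^{>s}}_\sigma^2+D_\sigma(v)$. Hence~\eqref{eq:hyp} and Cauchy--Schwarz give
\[
|D_\delta(v)|\leq2\kappa\int_0^T\norm{v^{>s}}_\sigma\Bigl(\sqrt T\norm{v^{>s}}_\sigma+D_\sigma(v)^{1/2}\Bigr)\dd s\leq4\kappa\sqrt T\,D_\sigma(v).
\]
Thus $D_{\sigma_\theta}(v)\geq D_\sigma(v)/2$. Also $\sigma_\theta\geq2\min(\theta,1-\theta)\sigma$. So~\eqref{eq:hyp} holds with $\sigma_\theta$ in place of $\sigma$ and with constant $\kappa_\theta:=\kappa/\sqrt{\min(\theta,1-\theta)}$.

Now fix $\theta$ and purify the randomness. Let $\mathcal I=\C^X$, with basis $(e_t)_{t\in X}$ and inner product $\ip{e_s}{e_t}:=\widehat{\sigma_\theta}(t-s)$. This is positive definite because $\sigma_\theta$ has a density. By~\eqref{eq:unitarity},
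\[
\Psi:=\sum_{\mathbf t}\Phi_{\mathbf t}\otimes e_{t_1}\otimes\dots\otimes e_{t_d}
\]
is a unit vector. Define operators $a$ and $g$ on $\mathcal I$ by
\[
\ip{e_s}{ae_t}=\widehat\delta(t-s)\,\mathbf 1_{t>s},\qquad\ip{e_s}{ge_t}=\min(s,t)\,\widehat{\sigma_\theta}(t-s),
\]
and let $a_x,g_x$ be their copies on the $x$th register. We have $\ip u{av}=B_\delta(u,v)$ and $\ip v{gv}=D_{\sigma_\theta}(v)$. So the transferred hypothesis says that $a^\dagger a\preceq\kappa_\theta^2g$.

The kernel of $a+a^\dagger$ is $\widehat\delta(t-s)$. Differentiating $p(\sigma_\theta)=\sum_{\mathbf s,\mathbf t}\ip{\Phi_{\mathbf s}}{\Pi\Phi_{\mathbf t}}\prod_x\widehat{\sigma_\theta}(t_x-s_x)$ therefore gives
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm d\theta}p(\sigma_\theta)=2\Re\Bigl\langle\Pi\Psi,\sum_xa_x\Psi\Bigr\rangle.
\end{equation}
For $x\neq y$, the kernel of $a_x^\dagger a_y$ on $\mathcal I^{\otimes d}$ is
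\[
\widehat\delta(t_x-s_x)\mathbf 1_{t_x<s_x}\cdot\widehat\delta(t_y-s_y)\mathbf 1_{t_y>s_y}\cdot\prod_{z\neq x,y}\widehat{\sigma_\theta}(t_z-s_z).
\]
This is a function of $\mathbf t-\mathbf s$ that vanishes at $0$. By~\eqref{eq:unitarity}, $\ip{a_x\Psi}{a_y\Psi}=0$. Using~\eqref{eq:budget}, we get
\[
\Bigl\lVert\sum_xa_x\Psi\Bigr\rVert^2=\sum_x\norm{a_x\Psi}^2\leq\kappa_\theta^2\sum_x\ip\Psi{g_x\Psi}\leq\kappa_\theta^2T.
\]
So~\eqref{eq:derivative} has absolute value at most $2\kappa_\theta\sqrt T$. Integrating over $\theta$ gives $4\sqrt2\,\kappa\sqrt T\leq6\kappa\sqrt T$.
\end{proof}

\subsection{Smoothing the spectrum}
Hypothesis~\eqref{eq:hyp} lacks the term $D_\sigma(u)/K$ of~\eqref{eq:ratio}. We gain that term by blurring the eigenvalues. For a measure $\mu$, let $\mu'$ be its convolution with the Cauchy distribution of scale $1/K$, so that $\widehat{\mu'}(t)=e^{-|t|/K}\widehat\mu(t)$.

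\begin{lemma}\label{lem:smoothing}
Every probability measure $\mu$ satisfies $|p(\mu')-p(\mu)|\leq4T/K$.
\end{lemma}
\begin{proof}
Fix $h$, let $\xi$ have independent Cauchy entries of scale $1/K$, and put $Z=\Phi(h+\xi)-\Phi(h)$. The vector $\E\Phi(h+\xi)=\sum_{\mathbf t}e^{-\sum_xt_x/K}e^{-i\mathbf t\cdot h}\Phi_{\mathbf t}$ results from replacing each $e^{-it_jH}$ by the contraction $e^{-t_j/K}e^{-it_jH}$. Hence $\norm{\E Z}\leq T/K$. As both states are unit vectors, $\E\norm Z^2=-2\Re\ip{\Phi(h)}{\E Z}\leq2T/K$. The acceptance probability changes by $2\Re\ip{\Phi(h)}{\Pi\,\E Z}+\E\ip Z{\Pi Z}$, which is at most $4T/K$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $T\leq K$, then $\mu',\nu'$ satisfy~\eqref{eq:hyp} with $\kappa=30R_K(\mu,\nu)/\sqrt K$.
\end{lemma}
\begin{proof}
We use two kernel inequalities on $[0,1]$:
\begin{equation}\label{eq:kernels}
e^{s+t}\bigl(1+\min(s,t)\bigr)\preceq900\,e^{-|t-s|},\qquad e^{-s-t}\min(s,t)\preceq e^{-|t-s|}\min(s,t).
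\end{equation}
Note that $e^{-|t-s|}=e^{-s-t}e^{2\min(s,t)}$ and $e^{2\min(s,t)}\succeq k_0(s,t):=1+\min(s,t)\succeq1$. This gives the second inequality, and reduces the first to $e^{2s+2t}k_0\preceq900k_0$. Now $k_0$ is the reproducing kernel for the norm $\norm F^2=|F(0)|^2+\int_0^1|F'|^2$. So we must show that multiplication by $e^{2t}$ has norm at most $30$ on that space. Since $|F(t)|\leq\sqrt2\norm F$, its squared norm is at most $1+e^4(2\sqrt2+1)^2<900$.

For drives supported in $[0,K]$, put $u^+_t=e^{t/K}u_t$ and $v^-_t=e^{-t/K}v_t$. Then $B_{\nu'-\mu'}(u,v)=B_{\nu-\mu}(u^+,v^-)$. Evaluating~\eqref{eq:kernels} at $(s/K,t/K)$ and multiplying by $\widehat\sigma(t-s)$ gives
\[
\norm{u^+}_\sigma^2+D_\sigma(u^+)/K\leq900\norm u_{\sigma'}^2,\qquad D_\sigma(v^-)\leq D_{\sigma'}(v).
\]
The claim follows from~\eqref{eq:ratio}.
\end{proof}

\subsection{Putting everything together}
Lemmas~\ref{lem:core}, \ref{lem:smoothing} and~\ref{lem:transfer} combine to the following bound.

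\begin{theorem}\label{thm:lower}
For all probability measures $\mu,\nu$, in every dimension, a protocol of total evolution time $T\leq K$ satisfies
\[
|p(\nu)-p(\mu)|\leq180\,R_K(\mu,\nu)\sqrt{T/K}+8T/K.
\]
In particular, if $R_K(\mu,\nu)\leq1$ and $T\leq10^{-6}K$, then $|p(\nu)-p(\mu)|<1/5$.
\end{theorem}

\begin{remark}[Recovering the main technical result of~\cite{ELZ}]
Let $\mu$ be the point mass at $0$ and let $\nu=(1-\eta)\mu+\eta\beta$, where $\beta$ has mean zero and a smooth density supported in $[-1,1]$. The function $\ell(t)=\mathbf 1_{t>0}\,\frac{\mathrm d}{\mathrm dt}\widehat\beta(t)$ is continuous, and $B_{\nu-\mu}(u,v)=\eta\int_0^\infty v^{>r}(0)\sum_s\overline{u_s}\,\ell(r-s)\dd r$. Writing $\ell(r-s)=\ell(r)-\int_0^s\ell'(r-q)\dd q$ and using Young's inequality gives
\[
|B_{\nu-\mu}(u,v)|\leq\eta\bigl(\norm\ell_{L^2}\norm u_\mu+\norm{\ell'}_{L^1}D_\mu(u)^{1/2}\bigr)D_\mu(v)^{1/2}.
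\]
So $R_K=O(\eta K)$ for $K\geq1$, and $T(\mu,\nu)=\Omega(1/\eta)$. Here $\nu$ has mean zero and variance $\Theta(\eta)$.
\end{remark}

\section{A large response can be measured}
\subsection{Bosonic protocols}
Let $\mathcal F$ be the symmetric Fock space over $\C^k\otimes\C^d$, with vacuum $\Omega$. For a unitary $U$ on $\C^d$, let $\mathsf U$ apply $I\otimes U$ to every particle. A \emph{bosonic protocol} acts on $\mathcal F$ and a workspace by finitely many $U$-independent unitaries and applications of $\mathsf U$. Its \emph{expected cost} $L(U)$ is the sum of the mean particle numbers at the applications of $\mathsf U$. The next lemma is the Las Vegas to Monte Carlo conversion of Belovs and Yolcu~\cite{BY}. We include their argument in the form that we need.

\begin{lemma}\label{lem:lasvegas}
Let a bosonic protocol have final state $\Phi_U$, and let $n\geq1$. There is a protocol with $n$ controlled queries to $U$ whose final state is, for every $U$, within distance $2\sqrt{L(U)/n}$ of a fixed state tensored with $\Phi_U$.
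\end{lemma}
\begin{proof}
Let $\mathcal A$ be the state space and $\Phi_{\rm in}$ the initial state. Consider only unitaries with $L(U)<\infty$. View each $\mathsf U$ as applying $U$ to the particles one at a time. Let $y_U$ be the direct sum, over all applications of $\mathsf U$ and all $1\leq j\leq r$, of the $r$-particle component of the state just before $U$ acts on particle $j$. Singling out the factor $\C^d$ of that particle, we have $y_U\in\mathcal Y\otimes\C^d$ for a fixed space $\mathcal Y$, and $\norm{y_U}^2=L(U)$. Telescoping over all these steps gives
\[
1-\ip{\Phi_U}{\Phi_{U'}}=\ip{y_U}{y_{U'}}-\ip{Uy_U}{U'y_{U'}}.
\]
So the assignment $\Phi_{\rm in}\oplus Uy_U\mapsto\Phi_U\oplus y_U$ preserves inner products. After adding an infinite-dimensional summand to $\mathcal Y$, it extends to a unitary $V$ that does not depend on $U$.

Work in $(\C^n\otimes\mathcal A)\oplus(\mathcal Y\otimes\C^d)$. For $j=1,\dots,n$, apply $U$ to the second summand, which is one controlled query, and then apply $V$ to $(\ket j\otimes\mathcal A)\oplus(\mathcal Y\otimes\C^d)$. With $\ket+=n^{-1/2}\sum_j\ket j$, this maps $\ket+\Phi_{\rm in}\oplus n^{-1/2}y_U$ to $\ket+\Phi_U\oplus n^{-1/2}y_U$. Run it on $\ket+\Phi_{\rm in}\oplus0$ instead and use the triangle inequality.
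\end{proof}

\subsection{The linear-response protocol}
From now on, times are rounded up to an integer when $\Gamma=\Z$.

\begin{theorem}\label{thm:response}
Let $u,v$ be $\C^k$-valued drives, let $L>0$, and let the spectrum of $H$ lie in a known compact set. There is a protocol of total evolution time at most $2\cdot10^4L$ with the following guarantee. If the spectral measure $\mu$ of $(H,\psi)$ satisfies
\[
\norm u_\mu\leq1\qquad\text{and}\qquad D_\mu(u)+D_\mu(v)\leq L,
\]
then with probability at least $9/10$ the output is within $10$ of $\Im B_\mu(u,v)$.
\end{theorem}
\begin{proof}
First let $\Gamma=\Z$ and $U=e^{-iH}$. We use the Fock space over $\C^{2k}\otimes\C^d$ and its displacement operators $\mathsf W(F)=\exp(\mathsf a^\dagger(F)-\mathsf a(F))$. They satisfy
\begin{equation}\label{eq:weyl}
\mathsf W(F_1)\mathsf W(F_2)=e^{-i\Im\ip{F_1}{F_2}}\mathsf W(F_1+F_2),\qquad\mathsf U\,\mathsf W(F)=\mathsf W(UF)\,\mathsf U,
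\end{equation}
and $\mathsf W(F)\Omega$ has mean particle number $\norm F^2$.

\emph{The protocol.} Prepare the vacuum, together with a pointer in $L^2(\R)$ whose wave function is $\chi(q)=\sqrt2\cos(\pi q)\mathbf 1_{|q|\leq1/2}$. For $|q|\leq1/2$ define the $\C^{2k}$-valued drive
\[
w^q:=(v+qu)\oplus\sqrt{1-q^2}\,u.
\]
Let $t$ decrease from the largest time in the drives down to $0$. At each $t$, apply $\mathsf W(w^q_t\otimes\psi)$ controlled on the pointer position $q$, and then apply $\mathsf U$ if $t>0$. Finally measure the pointer momentum $P=i\,\mathrm d/\mathrm dq$.

\emph{The cost.} After the displacement at time $t$, the mean particle number is $\norm{(w^q)^{>t-1}}_\mu^2$. By~\eqref{eq:tails}, the expected cost is $\int\chi(q)^2D_\mu(w^q)\dd q=D_\mu(u)+D_\mu(v)$. The cross term drops out because it is odd in $q$.

\emph{The signal.} Put $\mathbf u=\sum_tu_t\otimes U^t\psi$, define $\mathbf v$ likewise, and let $F(q)=(\mathbf v+q\mathbf u)\oplus\sqrt{1-q^2}\,\mathbf u$. By~\eqref{eq:weyl}, the final state is $\chi(q)\Phi(q)$ with
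\[
\Phi(q)=e^{-i\Im B_\mu(w^q,w^q)}\,\mathsf W(F(q))\Omega.
\]
The second summand of $w^q$ was chosen to make the phase affine in $q$:
\[
B_\mu(w^q,w^q)=B_\mu(v,v)+B_\mu(u,u)+q\bigl(B_\mu(u,v)+B_\mu(v,u)\bigr).
\]
Again by~\eqref{eq:weyl}, the derivative of $\mathsf W(F)\Omega$ is $\mathsf W(F)\bigl(i\Im\ip F{F'}+\mathsf a^\dagger(F')\bigr)\Omega$. Here $\ip F{F'}=\ip{\mathbf v}{\mathbf u}$ and $\norm{F'}^2=\norm u_\mu^2/(1-q^2)$. Therefore $\Phi'(q)=-i\theta\Phi(q)+\Xi(q)$, where $\Xi(q)\perp\Phi(q)$, $\norm{\Xi(q)}^2\leq\frac43\norm u_\mu^2$, and
\[
\theta=\Im\bigl(B_\mu(u,v)+B_\mu(v,u)+\ip{\mathbf u}{\mathbf v}\bigr)=2\Im B_\mu(u,v)+\theta_0,\qquad\theta_0:=\Im\sum_t\ip{u_t}{v_t}.
\]
The last step uses $\ip{\mathbf u}{\mathbf v}=B_\mu(u,v)+\overline{B_\mu(v,u)}+\sum_t\ip{u_t}{v_t}$. It follows that
\[
\norm{(P-\theta)\chi\Phi}^2=\int\chi'(q)^2\dd q+\int\chi(q)^2\norm{\Xi(q)}^2\dd q\leq\pi^2+\tfrac43<12.
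\]
The number $\theta_0$ is known. So $(P-\theta_0)/2$ estimates $\Im B_\mu(u,v)$ with mean squared error below $3$, and errs by more than $8$ with probability at most $3/64$. Lemma~\ref{lem:lasvegas} with $n=\lceil10^4L\rceil$ adds at most $0.04$ to this probability.

For $\Gamma=\R$, round the times in the drives to multiples of a small $\eta>0$, and apply the above to $e^{-i\eta H}$. As $\eta\to0$, the three forms change by $o(1)$, uniformly over probability measures on the compact set. The time used is $10^4L+o(1)$, and the slack in the constants absorbs the $o(1)$ terms.
\end{proof}

\subsection{Putting everything together}
\begin{theorem}\label{thm:pair}
There is a universal constant $C$ such that, for all compactly supported probability measures $\mu,\nu$, the number $K^*=\inf\{K>0:R_K(\mu,\nu)\geq1\}$ satisfies
\[
10^{-6}K^*\leq T(\mu,\nu)\leq CK^*,
\]
with $1$ added on the right when $\Gamma=\Z$.
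\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} applied to every $K<K^*$. For the upper bound, let $K>K^*$ and $K'=10^5K$. By~\eqref{eq:scaling}, $R_{K'}>100$. After rescaling and rotating a pair of drives that witnesses this, we have
\[
\norm u_\sigma^2+D_\sigma(u)/K'\leq\tfrac14,\qquad D_\sigma(v)/K'\leq\tfrac14,\qquad\Im B_\nu(u,v)-\Im B_\mu(u,v)>25.
\]
Since $\mu,\nu\leq2\sigma$, both measures give $\norm u^2\leq1/2$ and $D(u)+D(v)\leq K'$. Let $\psi$ be the uniform superposition, so that the spectral measure is the empirical distribution of the $h_x$. By the law of large numbers, with probability tending to $1$ as $d\to\infty$, it satisfies the hypotheses of Theorem~\ref{thm:response} with $L=2K'$, and its value of $B(u,v)$ is within $1$ of the mean. An estimate with error $10$ then identifies the ensemble.
\end{proof}

For estimation, define
\[
\Delta_K(f,E):=\sup\Bigl\{\Bigl|\int f\dd\nu-\int f\dd\mu\Bigr|:\ \mu,\nu\text{ probability measures on }E,\ R_K(\mu,\nu)\leq1\Bigr\}.
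\]

\begin{theorem}\label{thm:estimation}
Let $E\subset\R$ be compact, let $f:E\to\R$ be continuous, and let $K>0$.
\begin{enumerate}
\item If $\eps<\Delta_K(f,E)/2$, then $T(f,E,\eps)\geq10^{-6}K$.
\item If $\eps>22\,\Delta_K(f,E)$, then $T(f,E,\eps)\leq2\cdot10^4K$.
\end{enumerate}
In particular, for $\gamma>0$, we have $T(f,E,\eps)=O(\eps^{-\gamma})$ if and only if $\Delta_K(f,E)=O(K^{-1/\gamma})$.
\end{theorem}
\begin{proof}
For the first item, take a pair with $R_K\leq1$ whose averages of $f$ differ by more than $2\eps$. As $d\to\infty$, an estimator with error $\eps$ distinguishes the two ensembles with advantage $1/3-o(1)$. Now apply Theorem~\ref{thm:lower}.

For the second item, write $N_h(u,v)=\norm{u(h)}^2+(D_h(u)+D_h(v))/K$. Let $\mathcal K$ be the set of pairs $(F,N)$ of real continuous functions on $E$ for which there are $c\in\R$ and vector-valued drives $u,v$ with
\begin{equation}\label{eq:cone}
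N_h(u,v)+|F(h)-c-\Im B_h(u,v)|\leq N(h)\qquad\text{for all }h\in E.
\end{equation}
Both $N_h$ and $B_h$ add under direct sums of drives and scale quadratically. So $\mathcal K$ is a convex cone. It contains every pair with $|F|\leq N$, so it has nonempty interior.

Put $\eta=\eps/11>2\Delta_K$, and suppose that $(f,\eta)\notin\mathcal K$. By the Hahn--Banach and Riesz theorems, there are signed measures $\delta,\sigma$ on $E$, not both zero, such that
\[
\int F\dd\delta\leq\int N\dd\sigma\quad\text{for all }(F,N)\in\mathcal K,\qquad\int f\dd\delta\geq\eta\,\sigma(E).
\]
The pairs with $|F|\leq N$ show that $|\delta|\leq\sigma$, so we may normalize $\sigma(E)=1$. The pairs $(c,0)$ show that $\delta(E)=0$. The pairs $(\Im B_h(u,v),N_h(u,v))$ show that
\[
\Im B_\delta(u,v)\leq\norm u_\sigma^2+\bigl(D_\sigma(u)+D_\sigma(v)\bigr)/K.
\]
Replace $(u,v)$ by $(\lambda u,e^{i\vartheta}v/\lambda)$ and optimize over $\lambda>0$ and $\vartheta$. This bounds $|B_\delta(u,v)|$ by the right side of~\eqref{eq:ratio} with $R=2$. Hence the probability measures $\sigma\pm\delta/4$ have $R_K\leq1$. Their averages of $f$ differ by at least $\eta/2>\Delta_K$, a contradiction.

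So~\eqref{eq:cone} holds with $F=f$ and $N=\eta$ for some $c,u,v$. Integrate it against the spectral measure of $(H,\psi)$, and apply Theorem~\ref{thm:response} to $u/\sqrt\eta$ and $v/\sqrt\eta$ with $L=K$. If $Y$ is the output, then $c+\eta Y$ has error at most $11\eta=\eps$ with probability at least $9/10$.
\end{proof}

\section{Applications}
By Theorem~\ref{thm:estimation}, it remains to estimate $\Delta_K$. In this section constants may depend on $E$ and $f$, but not on $K$, and we take $K\geq1$.

\subsection{The response ratio and the Stieltjes transform}
The next two lemmas say, roughly, that time $K$ resolves the Stieltjes transform to precision $K^{-1/2}$ on the spectrum, and to precision $K^{-1}$ at real energies outside it.

\begin{lemma}[What can be resolved]\label{lem:resolved}
Let $\Gamma=\R$, let $\mu,\nu$ be supported on $E$ with $R_K(\mu,\nu)\leq1$, and put $\delta=\nu-\mu$. For $z\notin E$,
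\[
|G_\delta(z)|\leq\frac{\sqrt{1+2K|\Im z|}}{K\dist(z,E)^2}.
\]
\end{lemma}
\begin{proof}
By conjugation and continuity we may assume $y=\Im z>0$. Take $u=v$ with $u_t=\eta e^{izt}$ for $t\in\eta\Z\cap[0,1/\eta]$, and let $\eta\to0$. The Riemann sums converge, giving
\[
\norm u_\sigma^2\to S:=\int\frac{\mathrm d\sigma(h)}{|z-h|^2},\qquad D_\sigma(u)\to\frac S{2y},\qquad B_\delta(u,u)\to\frac{iG_\delta(z)}{2y}.
\]
Substitute these into~\eqref{eq:ratio} and use $S\leq\dist(z,E)^{-2}$.
\end{proof}

For $\Gamma=\R$, let $m$ be the Cauchy measure $\mathrm dx/(\pi(1+x^2))$, and let $\mathcal H$ be the algebra of bounded holomorphic functions on the upper half-plane. For $\Gamma=\Z$, let $m$ be the uniform probability measure on $[-\pi,\pi]\supseteq E$, and let $\mathcal H$ consist of the $2\pi$-periodic such functions. Integrating boundary values against $m$ evaluates a function of $\mathcal H$ at $i$ in the first case and at $i\infty$ in the second. In both cases it is multiplicative.

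\begin{lemma}[What cannot be resolved]\label{lem:hard}
Suppose $m(E)>0$. There is $c=c(E)>0$ with the following property. Let $\varphi\in\mathcal H$ satisfy $\int\varphi\dd m=0$ and, $m$-almost everywhere,
\[
|\varphi|\leq K^{-1/2}\ \text{ on }E,\qquad\Re\varphi=0\ \text{ and }\ |\varphi|\leq K^{-1}\ \text{ off }E.
\]
Then $\delta=2c\Re\varphi\cdot m$ is the difference of two probability measures on $E$ with $R_K\leq1$. Consequently $\Delta_K(f,E)\geq|\int f\dd\delta|$.
\end{lemma}
\begin{proof}
We first show that every drive satisfies
\begin{equation}\label{eq:poincare}
\Var_m(u)\leq C\,D_h(u)\qquad\text{for all }h\in E.
\end{equation}
For $\Gamma=\Z$, the variance is $\sum_{t\geq1}|u_t|^2$ and $|u_t|=|u^{>t-1}(h)-u^{>t}(h)|$. So $C=4$ works, by~\eqref{eq:tails}. For $\Gamma=\R$, we have $\widehat m(t)=e^{-|t|}$, and so
\[
\Var_m(u)=\sum_{s,t}\overline{u_s}u_t\bigl(e^{-|t-s|}-e^{-s-t}\bigr)=2\int_0^\infty|Y(r)|^2\dd r,\qquad Y(r):=\sum_{t>r}u_te^{-(t-r)}.
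\]
Put $Z(r)=e^{ihr}u^{>r}(h)$, so that $\int_0^\infty|Z|^2=D_h(u)$. The identity $e^{-t}=e^{-iht}+(ih-1)\int_0^te^{-q}e^{-ih(t-q)}\dd q$ gives
\[
Y(r)=Z(r)+(ih-1)\int_0^\infty e^{-q}Z(r+q)\dd q.
\]
Minkowski's inequality yields~\eqref{eq:poincare} with $C=2\max_{h\in E}(2+|h|)^2$.

Let $\sigma=m|_E/m(E)$. For $c\leq1$, both $\sigma\pm\delta/2$ are probability measures on $E$. For $t\leq0$ in $\Gamma$ we have $e^{-itz}\in\mathcal H$, and hence $\int e^{-itx}\varphi\dd m=0$. By conjugation, $\int e^{-itx}\overline\varphi\dd m=0$ for $t\geq0$. Thus $\widehat\delta(t)\mathbf 1_{t>0}=c\int e^{-itx}\varphi\dd m$ for all $t\in\Gamma$, and
\[
B_\delta(u,v)=c\int\overline{u(x)}\,v(x)\,\varphi(x)\dd m(x).
\]
The left side does not depend on $v_0$, so we may subtract from $v$ its mean under $m$. This gives $|B_\delta(u,v)|\leq c\norm{u\varphi}_{L^2(m)}\Var_m(v)^{1/2}$. The mean of $u$ has modulus at most $\norm u_\sigma+(\Var_m(u)/m(E))^{1/2}$. Using~\eqref{eq:poincare} averaged over $\sigma$, we obtain
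\[
\norm{u\varphi}_{L^2(m)}^2\leq\frac{\norm u_\sigma^2}K+\frac{\norm u_m^2}{K^2}\leq\frac{C'}K\Bigl(\norm u_\sigma^2+\frac{D_\sigma(u)}K\Bigr),\qquad\Var_m(v)\leq CD_\sigma(v).
\]
So $R_K\leq c\sqrt{CC'}$, which is at most $1$ for small $c$.
\end{proof}

For $\Gamma=\R$, we get such functions as follows. Let $b$ be real, smooth and supported in $E$, with $\int b\dd x=0$, and let $G_b$ be the Stieltjes transform of $b\dd x$. It is bounded and is $O(|z|^{-2})$ at infinity. Hence
\begin{equation}\label{eq:phib}
\varphi_b(z):=\tfrac i2(1+z^2)G_b(z)
\end{equation}
lies in $\mathcal H$ and vanishes at $i$. Since $\Im G_b(x+i0)=-\pi b(x)$, we have $2\Re\varphi_b\cdot m=b\dd x$.

\subsection{Operator monotone functions characterize the Heisenberg limit}
We use Loewner's theorem~\cite[Section~V.4]{Bhatia}: $f$ is operator monotone on $(-1,1)$ if and only if
\begin{equation}\label{eq:loewner}
f(h)=f(0)+\int\frac h{1-sh}\dd\lambda(s)
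\end{equation}
for a finite positive measure $\lambda$ on $[-1,1]$. Differences of such functions correspond to finite signed measures.

\begin{corollary}\label{cor:loewner}
Let $\Gamma=\R$ and let $f:(-1,1)\to\R$ be continuous. Then $T(f,[-a,a],\eps)=O(1/\eps)$ for every $0<a<1$ if and only if $f$ is a difference of two operator monotone functions on $(-1,1)$.
\end{corollary}
\begin{proof}
Let $E=[-a,a]$. For a measure $\delta$ of total mass zero, put
\[
\Lambda_\delta(s):=\int\frac h{1-sh}\dd\delta(h)=\frac{G_\delta(1/s)}{s^2},
\]
with the last expression understood as a limit at $s=0$.

Suppose that~\eqref{eq:loewner} holds with a finite signed measure on $[-1,1]$. If $\delta$ is the difference of a pair on $E$ with $R_K\leq1$, then Lemma~\ref{lem:resolved} gives $|\Lambda_\delta(s)|\leq K^{-1}(1-a)^{-2}$ for $|s|\leq1$. Since $\int f\dd\delta=\int\Lambda_\delta\dd\lambda$, we get $\Delta_K=O(1/K)$, and Theorem~\ref{thm:estimation} applies.

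Conversely, suppose that $\Delta_K(f,E)\leq A/K$ for all large $K$. Let $b\neq0$ be real, smooth and compactly supported in $(-a,a)$, with integral zero. Let $M>0$ be the supremum of $|\varphi_b|$ on $\R\setminus E$. For all large $K$, the function $\varphi_b/(MK)$ satisfies the hypotheses of Lemma~\ref{lem:hard}. Therefore $c|\int fb\dd x|/(MK)\leq A/K$. As $|\varphi_b(1/s)|=\frac12(1+s^2)|\Lambda_b(s)|$, we obtain
\[
\Bigl|\int fb\dd x\Bigr|\leq A'\max_{|s|\leq1/a}|\Lambda_b(s)|,
\]
with $A'$ independent of $b$. By the Hahn--Banach and Riesz theorems, there is a finite signed measure $\lambda$ on $[-1/a,1/a]$ with $\int fb\dd x=\int\Lambda_b\dd\lambda$ for all such $b$. Hence~\eqref{eq:loewner} holds on $(-a,a)$. The moments of $\lambda$ are Taylor coefficients of $f$ at $0$, and they determine a compactly supported measure. So $\lambda$ does not depend on $a$. Letting $a\to1$ shows that it is supported on $[-1,1]$ and that~\eqref{eq:loewner} holds on $(-1,1)$.
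\end{proof}

A function of the form~\eqref{eq:loewner} grows at most linearly along the ray $\arg z=\pi/4$. This rules out $h^2$ and $e^h$.

\subsection{Singularities determine the precision exponent}
On the upper half-plane, let $\xi(z)=\log\frac{z+1}{z-1}$. Then $\Im\xi=-\pi\omega$, so $\omega$ is harmonic there.

\begin{corollary}\label{cor:exponent}
Let $\Gamma=\R$ and let $f:[-1,1]\to\R$ be continuous and nonconstant. Then $\gamma(f)\geq2/(2-\alpha(f))$. Equality holds if $f$ is real analytic on $[-1,1]$.
\end{corollary}
\begin{proof}
Let $E=[-1,1]$. We begin with the lower bound. Choose $b$ as in~\eqref{eq:phib} with $\int fb\dd x\neq0$. Lemma~\ref{lem:hard} applied to $\varphi_b/(K\norm{\varphi_b}_\infty)$ gives $\Delta_K=\Omega(1/K)$, so $\gamma(f)\geq1$. It therefore suffices to show that $\Delta_K=O(K^{-1+\beta/2})$, with $0<\beta<1$, implies $\alpha(f)\leq\beta$.

Define $L\geq0$ by $e^{\pi L}=\sqrt K$. For $\theta\in\R$, put
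\[
\varphi:=\frac{i}{e^{\pi^2+1/4}K}\cosh(\xi)\,e^{-\xi^2}\cos(L\xi+\theta).
\]
On the strip $-\pi\leq\Im\xi\leq0$ we have $|\cosh(\xi)e^{-\xi^2}|\leq e^{\pi^2+1/4}$ and $|\cos(L\xi+\theta)|\leq e^{L|\Im\xi|}$. Moreover $\xi$ is real on $\R\setminus E$, and $\cosh\xi(i)=0$. So $\varphi$ satisfies the hypotheses of Lemma~\ref{lem:hard}.

On $E$, substitute $x=\tanh(y/2)$. Then $\xi=y-i\pi$ and $\cosh(\xi)\dd m=-\mathrm dy/(2\pi)$. With $F(y)=f(\tanh(y/2))e^{-y^2}$ and $J(k)=\int F(y)e^{iky}\dd y$, we find
\[
\int_Ef\varphi\dd m=\frac{-i}{4\pi e^{1/4}K}\Bigl(e^{\pi L+i\theta}J(2\pi+L)+e^{-\pi L-i\theta}J(2\pi-L)\Bigr).
\]
Choose $\theta$ so that the first summand contributes a real number. Since $J$ is bounded, Lemma~\ref{lem:hard} gives
\[
e^{\pi L}|J(2\pi+L)|=O(K\Delta_K+1)=O(e^{\pi\beta L}).
\]
As $F$ is real, $|J(-k)|=|J(k)|$, and so $J(k)=O(e^{-\pi(1-\beta)|k|})$ on all of $\R$. By Fourier inversion, $F$ extends holomorphically to the strip $|\Im y|<\pi(1-\beta)$. The map $\tanh(y/2)$ takes this strip conformally onto $\Omega_\beta$. Hence $\alpha(f)\leq\beta$.

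For the upper bound, let $f$ be real analytic on $[-1,1]$, so that $\alpha(f)<1$, and fix $\alpha(f)<\alpha<1$. Then $f$ is holomorphic on a larger lens and near $\pm1$, hence on a neighborhood of the closure of $\Omega_\alpha$. Choose a contour $\mathcal C$ around that closure, inside the neighborhood. On $\mathcal C$ we have $\omega\leq\alpha$. Given a small $\eta>0$, choose $a>1$ with $\omega(z/a)\leq\alpha+\eta$ on $\mathcal C$. Then choose $0<r<1$ so that the closed $r$-neighborhood $E_r$ of $E$ lies inside $\mathcal C$ and $\omega(z/a)\geq1-\eta$ on $E_r$.

Let $\delta$ be the difference of a pair on $E$ with $R_K\leq1$. On the upper half-plane minus $E_r$, the function
\[
\log|G_\delta(z)|-\frac{\omega(z/a)}{2(1-\eta)}\log K
\]
is subharmonic and tends to $-\infty$ at infinity. By Lemma~\ref{lem:resolved}, it is at most $\log(2/(Kr^2))$ both on the real part of the boundary and on $\partial E_r$. The maximum principle and conjugation symmetry give
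\[
|G_\delta|\leq2r^{-2}K^{-1+(\alpha+\eta)/(2-2\eta)}\qquad\text{on }\mathcal C.
\]
Since $\int f\dd\delta=\frac1{2\pi i}\oint_{\mathcal C}fG_\delta\dd z$, the same bound holds for $\Delta_K$ up to a constant. Let $\eta\to0$ and $\alpha\to\alpha(f)$, and apply Theorem~\ref{thm:estimation}.
\end{proof}

\subsection{Any spectral gap speeds up amplitude estimation without inverses}
\begin{corollary}\label{cor:amplitude}
Let $\Gamma=\Z$ and $U=e^{-iH}$. Let the spectrum of $H$ lie in a finite union $E\subset[-\pi,\pi]$ of nondegenerate closed intervals with $m(E)=\omega<1$.
\begin{enumerate}
\item Estimating $\bra\psi U\ket\psi$ to error $\eps$ takes $\Theta(\eps^{-2/(2-\omega)})$ queries.
\item If $E=[-\tau,\tau]$, then estimating $\bra\psi H\ket\psi$ to error $\eps$ takes $\eps^{-2\pi/(2\pi-\tau)+o(1)}$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $A=\{e^{ih}:h\in E\}$ and $e^L=\sqrt K$. On the unit disc, define
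\[
W(w):=\int_E\frac{e^{ix}+w}{e^{ix}-w}\dd m(x),\qquad S_\delta(w):=\sum_{k\geq1}\widehat\delta(k)w^{k-1}=\int\frac{\mathrm d\delta(h)}{e^{ih}-w}.
\]
Then $W(0)=\omega$ and $0<\Re W<1$. On the circle, $\Re W$ equals $1$ in the interior of $A$ and $0$ off $A$. The derivative $W'$ is rational, with simple poles at the endpoints of $A$. The quantities to be bounded are
\begin{equation}\label{eq:targets}
\int e^{-ih}\dd\delta=S_\delta(0),\qquad\int h\dd\delta=-2\Im\int_0^1S_\delta(-r)\dd r,
\end{equation}
where the second identity uses $h=-2\Im\log(1+e^{-ih})$ for $|h|<\pi$.

\emph{Upper bounds.} Let $Q$ be the monic polynomial with a simple zero at each endpoint of $A$, and put $g=Qe^{-LW}=\sum_tg_tw^t$. Then $|g|\leq|Q|$ and $|g'|\leq C(1+L)|e^{-LW}|$, so $g$ is Lipschitz on the closed disc. On $A$ we have $|g|\leq CK^{-1/2}$ and $|g'|\leq C$. We claim that
\begin{equation}\label{eq:lipschitz}
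|g(z)-g(\zeta)|\leq C|z-\zeta|\qquad\text{for }\zeta\in A,\ |z|=1.
\end{equation}
If the shorter arc from $\zeta$ to $z$ lies in $A$, this follows from the bound on $g'$. Otherwise that arc contains a zero of $Q$, and $|Q(z)|+|Q(\zeta)|\leq C|z-\zeta|$.

Fix $|w|<1$. Take $u_t=\overline{g_t}$ for $t\geq0$ and $v_t=w^{t-1}$ for $t\geq1$. Then $B_\delta(u,v)=g(w)S_\delta(w)$. For $\zeta=e^{ih}\in A$ we have $|u(h)|=|g(\zeta)|\leq CK^{-1/2}$. By~\eqref{eq:tails}, Parseval's identity and~\eqref{eq:lipschitz},
\[
D_h(u)=\int\Bigl|\frac{g(e^{ix})-g(\zeta)}{e^{ix}-\zeta}\Bigr|^2\dd m(x)\leq C,\qquad D_h(v)=\frac1{(1-|w|^2)|\zeta-w|^2}.
\]
These drives have infinite support, but~\eqref{eq:ratio} applies to them by approximation. Indeed, we may truncate $v$ and replace $g$ by its Fej\'er means. The means converge uniformly and have bounded Lipschitz constants, so all terms converge by dominated convergence. For the difference $\delta$ of a pair with $R_K\leq1$, we conclude that
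\begin{equation}\label{eq:Sbound}
|S_\delta(w)|\leq\frac{C\,K^{-1+\Re W(w)/2}}{|Q(w)|\,\dist(w,A)\sqrt{1-|w|^2}}.
\end{equation}
At $w=0$ this is $O(K^{-1+\omega/2})$. If $E=[-\tau,\tau]$, then $W(-r)$ is real by symmetry. It is at most $\omega$, because the Poisson kernel at $-r$ increases with $|x|$. Integrating~\eqref{eq:Sbound} shows that the second quantity in~\eqref{eq:targets} is also $O(K^{-1+\omega/2})$.

\emph{Lower bounds.} Let $b$ be real, smooth and supported in the interior of $E$, with $\int b\dd m=0$. Put $s(w)=\int b(x)(e^{ix}-w)^{-1}\dd m(x)$, and choose $b$ so that $s(0)\neq0$. The function $s$ is bounded, and $2\Re(ws(w))=b(x)$ at $w=e^{ix}$. With $w=e^{iz}$, define
\[
\varphi(z):=\frac{ws(w)\cosh(LW(w))}{K\norm s_\infty}.
\]
Off $E$, the factor $ws(w)$ is imaginary, while $\cosh(LW)$ is real with modulus at most $1$. On $E$ we have $|\cosh(LW)|\leq\sqrt K$. So Lemma~\ref{lem:hard} applies, and its measure $\delta$ has
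\[
S_\delta(w)=\frac{c\,s(w)\cosh(LW(w))}{K\norm s_\infty}.
\]
In particular $|S_\delta(0)|=\Omega(K^{-1+\omega/2})$. Theorem~\ref{thm:estimation}, applied to $\cos h$ and $\sin h$, now proves the first item.

For $E=[-\tau,\tau]$, take $b$ odd, nonzero, and nonnegative on $[0,\tau]$. Then $-\Im s(-r)\geq\frac14\int b(x)\sin x\dd m>0$ for $0\leq r<1$. Also $W(-r)\geq\omega-Cr$ for $r\leq1/2$. Restricting the integral in~\eqref{eq:targets} to $r\leq1/L$ gives $\int h\dd\delta=\Omega(K^{-1+\omega/2}/\log K)$. Since $\omega=\tau/\pi$, the second item follows.
\end{proof}

Off-diagonal amplitudes $\bra{\psi'}U\ket\psi$ reduce to the first item by polarization. The second item, applied to $\tau H$, gives the exponent stated after Result~\ref{res:amplitude} for a Pauli coefficient $\Tr(PH)/d$ with $P\neq I$. For the upper bound, this coefficient is half the difference between the energies of the states $(I\pm P)/d$, which we may purify. For the lower bound, the coefficient of $Z\otimes I$ in $\ket0\!\bra0\otimes H$ is half the normalized trace of $H$.

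\end{document}
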